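# Logarithmic Packet Size of Orthogonal Matching Pursuit for Plants with a Double Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse packetized predictive control computes its packets by orthogonal matching pursuit (OMP). We ask how many entries OMP selects as the horizon $N$ grows. Consider a single-input plant with spectral radius one whose poles on the unit circle all have the same multiplicity. We prove that OMP selects $O(\mathrm{opt}+\log N)$ entries, where $\mathrm{opt}$ is the size of the sparsest feasible packet. For a plant with a double integrator and otherwise stable poles, fixed weights, and almost every state, OMP selects $\log_q N+O(1)$ entries although $\mathrm{opt}$ stays bounded. Here $q=2.554\ldots$ is the real root of $q^3=3q+9$, for all such plants and weights.

## 1. Sparse Control Packets

The plant is
$$x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R,$$
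with $(A,B)$ reachable. In packetized predictive control, each transmission carries $N$ planned inputs $u=(u_0,\dots,u_{N-1})$, and the actuator works through them until another packet arrives.

Nagahara, Quevedo and Østergaard [1–3] design the packet for a state $x$ as follows. Fix $Q>0$ and a tolerance $\mathcal E>0$, and let $P>0$ solve
$$P=A^\top PA-\gamma K^\top K+Q,\qquad \gamma\triangleq B^\top PB,\quad K\triangleq-\gamma^{-1}B^\top PA .$$
With $x_0=x$ and $x_{i+1}=Ax_i+Bu_i$, the problem is
$$\min\|u\|_0\quad\text{subject to}\quad \|x_N\|_P^2+\sum_{i=1}^{N-1}\|x_i\|_Q^2\le x^\top(P-Q+\mathcal E)x. \tag{1.1}$$
They show that, for small $\mathcal E$, any feasible packets stabilize the loop under bounded dropouts. We denote the minimum in (1.1) by $\mathrm{opt}_N(x)$.

It is convenient to put (1.1) in scalar form. The Riccati equation gives
$$\|Ax+Bu\|_P^2-\|x\|_P^2+\|x\|_Q^2=\gamma|u-Kx|^2 \tag{1.2}$$
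for scalar $u$. In particular, $A+BK$ is stable. Define
$$a(z)\triangleq\det(I-zA),\qquad b(z)\triangleq\det(I-z(A+BK)),\qquad u^*_j\triangleq K(A+BK)^jx .$$
Let $T_f$ be the $N\times N$ lower triangular Toeplitz matrix of a power series $f$, and put $T\triangleq T_{b/a}$. Since $b/a=1-zK(I-zA)^{-1}B$, summing (1.2) along the prediction turns the constraint into
$$\|T(u^*-u)\|_2\le\varepsilon,\qquad \varepsilon^2\triangleq x^\top\mathcal Ex/\gamma. \tag{1.3}$$

The minimum $\mathrm{opt}_N(x)$ is bounded in $N$. Indeed, follow $u^*$ for $l$ steps and then apply $n$ deadbeat inputs. The left side of (1.3) is then exponentially small in $l$, uniformly in $N$.

## 2. Packet Size under Orthogonal Matching Pursuit

In [1–3], problem (1.1) is handed to OMP [4]. Given the set $S$ of indices selected so far, let $u$ minimize the left side of (1.3) among vectors supported on $S$, and put
$$r\triangleq T(u^*-u),\qquad \mu\triangleq T^\top r,\qquad w_j\triangleq\frac{\|Te_0\|_2}{\|Te_j\|_2}\ge1,\qquad F\triangleq\max_j w_j|\mu_j| .$$
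The correlation sequence $\mu$ vanishes on $S$. OMP starts from $S=\emptyset$ and stops when $\|r\|_2\le\varepsilon$. Otherwise it adds an index that attains $F$, with ties broken arbitrarily. This is Algorithm 1 of [2]. Let $\mathrm{omp}_N(x)$ be the final size of $S$, which is also the number of iterations.

In [1–3] the sparsity of these packets is assessed by simulation. The general guarantees for OMP rest on coherence [5], restricted isometry [6, 7], or the smallest sparse eigenvalue of the normalized Gram matrix [8]. They degenerate when the plant has a pole on the unit circle. The coefficients of $a$ form an $(n+1)$-sparse input with bounded image under $T$, while the columns involved have squared norm at least of order $N$. The sparse eigenvalue of order $n+1$ is therefore $O(1/N)$. Recent work on long horizons in sparse control [9] concerns the optimal input and not the greedy one.

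Our first result is a guarantee that survives this degeneration.

**Theorem 2.1 (Logarithmic Upper Bound).** *Suppose that $A$ has spectral radius one and that its eigenvalues on the unit circle all have the same algebraic multiplicity. There is $C=C(A,B,Q)$ such that, for all $\mathcal E>0$, $x\in\mathbb R^n$ and $N\ge2$,*
$$\mathrm{omp}_N(x)\le C\bigl(\mathrm{opt}_N(x)+\log N\bigr).$$

This covers a chain of integrators of any length, or any number of simple undamped modes, together with arbitrary stable dynamics. Our second result shows that the logarithm is needed, and finds its coefficient for a double integrator. Put
$$\alpha\triangleq\sum_{j\ge0}u_j^*,\qquad \beta\triangleq\sum_{j\ge0}j\,u_j^* .$$

**Theorem 2.2 (Exact Growth).** *Suppose that $1$ is an eigenvalue of $A$ of algebraic multiplicity two and that all other eigenvalues lie in the open unit disc. Fix $Q>0$, $\mathcal E>0$, and a state $x$ with*
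$$\alpha\ne0,\qquad \beta/\alpha\notin\{0,1,2,\dots\}. \tag{2.1}$$
*Let $q=2.554\ldots$ be the real root of $q^3=3q+9$. Then, as $N\to\infty$,*
$$\mathrm{omp}_N(x)=\frac{\log N}{\log q}+O(1).$$
*The first selected index $j_0$ is bounded. The following ones satisfy $j_i-j_0\asymp Nq^{-i}$ until they reach a bounded window at the start of the packet, and all remaining ones lie in that window. The implied constants may depend on $A,B,Q,\mathcal E,x$.*

*If $A$ is also invertible, then for almost every $Q$ and $x$ all selected entries of the packet are nonzero.*

Condition (2.1) excludes only countably many hyperplanes. To see this, let $\Pi$ be the spectral projection for the eigenvalue $1$. On its range, $A^{-l}=I-l(A-I)$. Since $u^*$ drives the state to zero exponentially, $\Pi x=-\sum_l A^{-l-1}\Pi Bu^*_l$. The rank-two map $\Pi$ thus factors through $(\alpha,\beta)$, so these two linear forms are independent.

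The proofs view OMP as greedy kernel interpolation, in the spirit of [10]. Theorem 2.1 combines a Caccioppoli-type estimate, an idea from elliptic equations, with a triangularity argument of the kind used for reduced bases in [11]. Theorem 2.2 uses the classical cubic splines that vanish at all their knots [12, 13]. To our knowledge, both theorems and the greedy recursion that produces $q$ are new. We do not treat unequal multiplicities on the circle or poles outside it.

Below, $C,c>0$ and $\theta\in(0,1)$ may change from line to line. They never depend on $N$ or on the iteration. In Section 3 they depend only on $A,B,Q$.

## 3. Logarithmic Upper Bound

Write $a=\chi^pa_s$, where the real polynomial $\chi$ has simple zeros, all on the unit circle, and $a_s$ has no zeros in the closed disc. Put $g\triangleq b/a_s$. The Taylor coefficients of $g$, $1/g$ and $a/b$ decay exponentially. The $l$-th coefficient of $b/a$ is $l^{p-1}$ times a nonzero trigonometric sum in $l$, up to lower-order terms. Hence
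$$w_j\asymp(1-j/N)^{1/2-p}. \tag{3.1}$$

Let $j_*\triangleq2n(\mathrm{opt}_N(x)+1)$. We may assume $N\ge4j_*$, since otherwise Theorem 2.1 is trivial. Extend $\mu$ by zero to $\mathbb Z$. Let $(Lf)_j=f_{j+1}$, $\Delta=L-I$, and $\xi\triangleq\chi(L)^p\mu$.

**Lemma 3.1 (Tail Energy).** *At every iteration at which OMP does not stop,*
$$\sum_{j\ge t}\xi_j^2\le CF^2t^{1-2p}\qquad(t\ge2j_*).$$

*Proof.* We first bound $u^*$ off $S$. A sparsest feasible packet has $n$ consecutive zeros among its first $j_*/2$ entries. It is within $C\varepsilon$ of $u^*$, because $T^{-1}$ is uniformly bounded. Since $u^*$ obeys a stable recurrence of order $n$, we get $|u_j^*|\le C\varepsilon\theta^{j-j_*/2}$ for $j\ge j_*/2$.

Moreover $u^*-u=T^{-1}T^{-\top}\mu$, so $|u_j^*|\le CF$ for $j\notin S$, $j<N$. Therefore
$$\varepsilon^2<\|r\|_2^2=\sum_{j\notin S}\mu_ju_j^*\le CF(j_*F+\varepsilon),$$
which gives $\varepsilon\le C\sqrt{j_*}\,F$. It follows that $|u_j^*|\le CF\theta^{(j-j_*)_+}$ wherever $\mu_j\ne0$.

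Let $D=(a/b)(L)$ on $\ell^2(\mathbb Z)$. For $0\le j<N$ we have $(D^*D\mu)_j=u_j^*-u_j+O(F\theta^j)$. Thus
$$|\mu_j(D^*D\mu)_j|\le CF^2\theta^{(j-j_*)_+}\qquad(j\in\mathbb Z). \tag{3.2}$$

Next we introduce weights. Put
$$\lambda_j=\log\bigl(1+e^{(j-j_*)/M}\bigr),\qquad \psi_j=\Bigl(\frac{\lambda_jt}{\lambda_j+t}\Bigr)^p,\qquad R_j=1+(j-j_*)_+ .$$
Let $\Theta$ be the convolution with symbol $|g|^{-2}$. It is coercive, and its kernel decays exponentially. Since $|\log(\psi_{j+1}/\psi_j)|\le p/M$, we have $\|\psi\Theta\psi^{-1}-\Theta\|=O(1/M)$ for large $M$. Fix $M$ so that $\psi\Theta\psi^{-1}$ is bounded and coercive. Differentiating the formula for $\psi$ gives $|\Delta^l(\psi^2)|\le C\psi^2R^{-l}$ for $l\le n$, uniformly in $t$.

Define $X_l\triangleq\|\psi R^{-l}\chi(L)^{p-l}\mu\|_2$ for $0\le l\le p$. The discrete Leibniz rule reads
$$\chi(L)^p(\psi^2\mu)=\sum_{l\ge0}\frac{\Delta^l(\psi^2)}{l!}\,L^l(\chi^p)^{(l)}(L)\mu .$$
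For $l\le p$, the derivative $(\chi^p)^{(l)}$ is divisible by $\chi^{p-l}$. The sum therefore equals $\psi^2\xi+\psi\zeta$ with $\|\zeta\|_2\le C(X_1+\dots+X_p)$. By (3.2),
$$CF^2\ge\langle D\mu,D(\psi^2\mu)\rangle=\langle\psi\Theta\xi,\psi\xi+\zeta\rangle\ge cX_0^2-CX_0(X_1+\dots+X_p). \tag{3.3}$$

It remains to remove the intermediate terms. The zeros of $\chi$ lie on the circle, so $\chi(L)^*=\pm L^{-\deg\chi}\chi(L)$. Moving one factor $\chi(L)$ across the inner product that defines $X_l^2$ gives
$$X_l^2\le C(X_{l-1}+X_l)X_{l+1}\qquad(0<l<p).$$
By Young's inequality and induction on $l$, we have $X_l\le\delta X_0+C_\delta X_{l+1}$ for every $\delta>0$. Consequently $X_1+\dots+X_p\le\delta X_0+C_\delta X_p$ for every $\delta>0$.

Now (3.3) yields $X_0^2\le C(F^2+X_p^2)$. Also $X_p^2\le F^2\sum_j\psi_j^2R_j^{-2p}\le CF^2t$. Since $\psi_j\ge ct^p$ for $j\ge t\ge 2j_*$, the lemma follows. ∎

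*Proof of Theorem 2.1.* Cover the indices $j\ge2j_*$ by $O(\log N)$ blocks of two kinds:
$$\{j\le N/2:\ t\le j<2t\},\quad t=2j_*,4j_*,\dots;\qquad \{j>N/2:\ t\le N-j<2t\},\quad t=1,2,4,\dots$$
We show that OMP selects a bounded number of indices in each block $I$.

Suppose that $j\in I$ is selected, and let $f=\mu/\mu_j$ at that iteration. For both kinds of block, (3.1) and Lemma 3.1 give
$$\max_I|f|\le C,\qquad \|\chi(L)^pf\|_{\ell^2(I)}\le Ct^{1/2-p}.$$
Let $I'\subset I$ be an interval with at most $\delta t$ points. The Taylor coefficients of $\chi^{-p}$ are $O((l+1)^{p-1})$. By variation of constants and the Cauchy–Schwarz inequality, $f$ is uniformly within $C\delta^{p-1/2}$, on $I'$, of a solution of $\chi(L)^pf_0=0$. These solutions form a space of dimension at most $n$.

Suppose that $n+1$ indices of $I'$ are selected. Evaluate the corresponding sequences $f$ at these indices, in order of selection. The resulting matrix is triangular, with unit diagonal and entries bounded by $C$. Its least singular value is therefore at least some $c>0$. But it lies within $C\delta^{p-1/2}$ of a matrix of rank at most $n$, which is impossible for a small fixed $\delta$.

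Each block is a union of $O(1/\delta)$ such intervals or singletons. The total is thus at most $2j_*+C\log N$. ∎

## 4. Correlations as Cubic Splines

We now assume the hypotheses of Theorem 2.2, so $\chi=1-z$ and $p=2$. Constants may also depend on $\mathcal E$ and $x$, and $N$ is large. Before OMP stops, $\varepsilon^2<\langle\mu,u^*\rangle\le CF$, so $F\ge c$.

Define the continuous, piecewise affine function
$$v(j)\triangleq\alpha j-\beta-\sum_{l\in S}(j-l)_+u_l .$$
Summing $u^*-u$ twice gives
$$(T_g^{-1}r)_{j-1}=v(j)+O(\theta^j)\qquad(1\le j\le N). \tag{4.1}$$
In particular $|v|\le CF$ on $[0,N]$.

Let $\omega_l=\omega_{-l}$ be the Fourier coefficients of $|g|^2$, and let $\omega=\sum_l\omega_l=g(1)^2>0$. Write $\nabla^2$ for the centred second difference. Since $\nabla^2\mu_j=(T_g^\top r)_{j-1}$,
$$\nabla^2\mu_j=\sum_{l=1}^N\bigl(\omega_{j-l}+O(\theta^{2N-j-l})\bigr)v(l)+O(\theta^j)\qquad(1\le j\le N). \tag{4.2}$$

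**The first index.** It gives the best one-term approximation. By (4.1), the packet $\alpha e_0$ has residual $O(\sqrt N)$. For a packet supported at $j$, the function $v$ is affine on $[0,j]$ and on $[j,N]$, and $v(j)=\alpha j-\beta$. Its residual is therefore at least $c\sqrt N|\alpha j-\beta|-C$. Hence $j_0=O(1)$. By (2.1), as long as $j_0$ is the smallest selected index,
$$|v(j_0)|=|\alpha j_0-\beta|\ge c. \tag{4.3}$$

From now on we use the *position* $t=j-j_0$ as the argument of $\mu$, $v$ and $w$. The horizon ends at $t_0\triangleq N-j_0$. The coefficients of $b/a$ are $g(1)l+O(1)$, so
$$w(t)=\bar w(t)\bigl(1+O(1/(t_0-t))\bigr),\qquad \bar w(t)\triangleq(1-t/t_0)^{-3/2}. \tag{4.4}$$

**Null splines.** Take nodes $0\le t_{k+1}<t_k<\dots<t_0$, with gaps $I_i=[t_{i+1},t_i]$ of lengths $h_i$. The *null spline* $\phi$ is the $C^2$ piecewise cubic that vanishes at all nodes and has $\phi'(t_0)=0$ and $\phi'(t_{k+1})=1$. On $I_i$,
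$$\phi(t_{i+1}+yh_i)=h_i\phi'(t_{i+1})f_{\tau_i}(y),\qquad f_\tau(y)\triangleq y(1-y)(1-y+\tau y),$$
where $\tau_i=-\phi'(t_i)/\phi'(t_{i+1})$. Put $s_i=t_{i+1}/t_i$ and $\kappa_i=-t_i\phi''(t_i)/(2\phi'(t_i))$. Continuity of $\phi''$ is equivalent to
$$\kappa_0=\infty,\qquad \tau_i=\frac1{2+(1-s_i)\kappa_i},\qquad \kappa_{i+1}=\frac{s_i}{1-s_i}(2-\tau_i). \tag{4.5}$$
This recursion determines $\phi$ and shows that $0\le\tau_i\le1/2$. Hence $\max_{I_i}|\phi|\asymp\Lambda_i\triangleq h_i|\phi'(t_{i+1})|$.

For $i\ge1$ and $t_i>0$, integration by parts shows that $2\kappa_i/t_i$ is the minimum of $\int_{t_i}^{t_0}(f'')^2$ over functions that vanish at the nodes and have $f'(t_i)=1$, $f'(t_0)=0$. So inserting nodes cannot decrease $\kappa$ at an existing node.

**Lemma 4.1 (Spline Approximation).** *Suppose that OMP has not stopped and that $t_{k+1},\dots,t_1$ are all the selected positions in $[t_{k+1},t_0)$. Assume one of the following:*

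*(a) $t_{k+1}=0$, and no negative position is selected;*

*(b) the selected position $t_{k+2}$ immediately to the left of $t_{k+1}$ is positive.*

*Assume also that the ratios of consecutive positive $t_i$ lie in $[1+\delta,4]$, and that $\Lambda_l\le C_0\Lambda_i$ for $l<i\le k$. Then there is $d\in\mathbb R$ such that*
$$|w(t)\mu(t)-d\,\bar w(t)\phi(t)|\le CFt_k^{-1/2}$$
*for all integers $t\in[t_{k+1},t_0)$. In case (a), also $|\mu(t)|\le CF/t_k$ for $t<0$. Here $C$ may depend on $\delta$ and $C_0$.*

*Proof.* We may assume that $t_k$ is large. Note that $h_i\asymp t_i$ and $\sum_{i\le k}1/h_i\le C/t_k$.

*Size of $v$.* Convolution with $(\omega_l)$ multiplies an affine function by $\omega$. Since $v$ is affine on each gap, (4.2) gives $\nabla^2\mu=\omega v+O(F\theta^{h_i/4})$ on the middle half of $I_i$. With $m=\lfloor h_i/8\rfloor$ and $t$ in the middle quarter,
$$\mu(t-m)-2\mu(t)+\mu(t+m)=m^2\bigl(\omega v(t)+O(F\theta^{h_i/4})\bigr).$$
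The left side is at most $4F$ in modulus. As $v$ is affine, $|v|\le CF/h_i^2$ on all of $I_i$.

In case (b) the same holds on $[t_{k+2},t_{k+1}]$. In case (a), (4.3) now gives $F\ge ch_k^2$. The values of $v$ at negative positions, and the sum of the last error term in (4.2), are then $O(1)=O(F/h_k^2)$.

Insert these bounds into (4.2) again. In both cases, the error in $\nabla^2\mu=\omega v$ on $I_i$ is $O(F/h_i^2)$ at the ends of the gap and decays exponentially away from them, apart from a term $O(F\theta^{ch_i})$. Thus
$$\sum_{t_{i+1}<t\le t_i}|\nabla^2\mu(t)-\omega v(t)|\le CF/h_i^2\qquad(0\le i\le k). \tag{4.6}$$

*An approximate spline.* Let $\tilde\phi$ vanish at the nodes and satisfy $\tilde\phi''=\omega v$ on each gap. The difference $\mu-\tilde\phi$ vanishes at both ends of $I_i$. By (4.6), its first differences on $I_i$ are $O(F/h_i^2)$. Hence
$$|\mu(t)-\tilde\phi(t)|\le CF(t_i-t)/h_i^2\qquad(t\in I_i). \tag{4.7}$$
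Since $\nabla^2\mu(t_i)=O(F/h_i^2)$, the jump $J_i$ of $\tilde\phi'$ at $t_i$ is $O(F/h_i^2)$ for $1\le i\le k$. Likewise $J_0\triangleq\tilde\phi'(t_0)=O(F/t_0^2)$, because $\mu(t_0)=\mu(t_0+1)=0$.

In case (a) we have $\mu(0)=0$ and $\mu(1)=O(F/t_k)$. The boundedly many second differences needed to reach the negative positions are $O(F/t_k^2)$ by (4.2). This proves the claim for $t<0$.

*Removing the jumps.* For $1\le i\le k$, let $\phi_i$ be a multiple of $\phi$ to the right of $t_i$. To the left, let it be a multiple of the mirror-image null spline, which has slope zero at $t_{k+1}$. At $t_i$, the ratios of second to first derivative of the two pieces have opposite signs. We can therefore make $\phi_i''$ continuous and give $\phi_i'$ a unit jump, with both one-sided slopes at most $1$ in modulus.

The slopes of $\phi_i$ at the nodes decrease in modulus towards the left, and the hypothesis on $\Lambda$ controls it on the right. So $|\phi_i|\le Ch_i$. As $\phi_i$ has a double zero at $t_0$, also $\bar w|\phi_i|\le Ch_i$. Let $\phi_0$ be the mirror-image null spline with slope $1$ at $t_0$, so that $|\phi_0(t)|\le C(t_0-t)$.

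Then $\tilde\phi-\sum_iJ_i\phi_i=d\phi$ for some $d$. With (4.7), this gives
$$\bar w|\mu-d\phi|\le CF\Bigl(t_0^{-1/2}+\sum_i1/h_i\Bigr)\le CFt_k^{-1/2}.$$
Finally, (4.6) gives $|\mu(t)|\le CF(1-t/t_0)^2$ on $I_0$. By (4.4), replacing $\bar w\mu$ by $w\mu$ costs $O(Ft_0^{-1/2})$. ∎

## 5. The Greedy Recursion

This section proves Theorem 2.2. We show that OMP repeatedly cuts the gap adjacent to position $0$, and that the cutting ratio converges.

**Step 1: the limiting map.** On the gap $[0,t_k]$, the null spline is $t_kf_{1/(2+\kappa_k)}(t/t_k)$. Write its maximizer as $t_k/q_k$. Setting the derivative to zero gives
$$\kappa_k=\mathcal K(q_k),\qquad \mathcal K(z)\triangleq\frac3{2(3-z)}-\frac1{2(z-1)}-2 .$$
The function $\mathcal K$ is increasing, and $\kappa_k\ge0.99$ implies $2.547\le q_k\le3$. If the next node is placed at $s_k=1/q_k$, then (4.5) becomes
$$\tau_k=\frac{q_k(3-q_k)}3,\qquad \kappa_{k+1}=\mathcal H(q_k),\qquad \mathcal H(z)\triangleq1+\frac{(3-z)^2}{3(z-1)} .$$
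The equation $\mathcal K(q)=\mathcal H(q)$ reduces to $q^3=3q+9$. On $[2.547,3)$ we have $\mathcal K'>7$ and $|\mathcal H'|<1/4$.

At $s_k=1/q_k$ we thus have $\kappa_{k+1}\ge1$ and $\tau_k/s_k=q_k^2(3-q_k)/3\le0.98$. In (4.5), $\kappa_{k+1}$ increases with $s_k$. Also $s_k/\tau_k$ is concave in $s_k$ and equals $2$ at $s_k=1$ (if $\kappa_k=\infty$, then $\tau_k=0$). Therefore
$$\kappa_k\ge0.99,\quad 1/q_k\le s_k<1\quad\Longrightarrow\quad\kappa_{k+1}\ge1,\quad\tau_k\le0.98\,s_k. \tag{5.1}$$

**Step 2: the descent.** Fix a large constant $M$. Say that OMP is at *stage $k$* if the selected positions are exactly $0<t_k<\dots<t_1$ and
$$0.333\le s_i\le0.67,\qquad \tau_i\le0.99\,s_i,\qquad \kappa_{i+1}\ge0.99\qquad(i<k). \tag{5.2}$$
After its first iteration OMP is at stage $0$. We show that it passes from stage $k$ to stage $k+1$ whenever $t_k\ge M$.

It does not stop, since (4.1) and (4.3) give $\|r\|_2\ge c\sqrt{t_k}-C$. By (5.2), Lemma 4.1(a) applies to the nodes $0,t_k,\dots,t_0$.

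Put $m_k=t_k/t_0$ and $\eta_k=1-1/(2+\kappa_k)$. On $[0,t_k]$, the logarithmic derivative of $\bar w\phi$ with respect to $y=t/t_k$ is
$$E_k(y)=\frac1y-\frac1{1-y}-\frac{\eta_k}{1-\eta_ky}+\frac{3m_k}{2(1-m_ky)} .$$
We have $E_k'\le-1$, because $m_0=\eta_0=1$ and $m_k\le0.67$ for $k\ge1$. So $E_k$ has a unique zero $\sigma_k$, and $0\le\sigma_k-1/q_k\le Cm_k$.

Suppose that the maximum of $\bar w|\phi|$ on $[0,t_k]$ exceeds its maximum on $[t_k,t_0)$ by a fixed factor greater than one. We call this *dominance*. Then Lemma 4.1 and $E_k'\le-1$ show that the next position is $t_{k+1}=s_kt_k$, with
$$s_k=\sigma_k+O(t_k^{-1/4}). \tag{5.3}$$
The expressions in (4.5) are Lipschitz in $s_k\in[0.333,0.67]$, uniformly in $\kappa_k$. Hence, if $\sigma_k\le2/3$ and $M$ is large, (5.1) and (5.3) give (5.2) for $i=k$.

It remains to check dominance and $\sigma_k\le2/3$. For $k\ge1$, put
$$Z_k\triangleq\frac{\max_{[t_k,t_0)}\bar w|\phi|}{t_k|\phi'(t_k)|} .$$
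The corresponding ratio for $[0,t_k]$ is at least its value at $y=0.4$, which is
$$0.24\,\bigl(0.6(2+\kappa_k)+0.4\bigr)(1-0.4m_k)^{-3/2}>0.526. \tag{5.4}$$
A new node $t_{k+1}$ only rescales $\phi$ to the right of $t_k$. So $Z_1=Y_0$ and, for $k\ge1$,
$$Z_{k+1}=\max\{Y_k,\ \tau_kZ_k/s_k\},\qquad Y_k\triangleq\frac{1-s_k}{s_k}\max_y f_{\tau_k}(y)\,\bar w(t_{k+1}+yh_k).$$
We shall use $f_\tau\le1/\sqrt{27}$ for $\tau\le1/2$. In the first three stages we compute with the limiting values as $N\to\infty$, which suffices because the required inequalities are strict.

- *Stage 0.* There is only one gap, and $\bar w\phi$ is proportional to $y(1-y)^{1/2}$. So $s_0=2/3$, $\kappa_1=4$ and $Z_1=1$.

- *Stage 1.* The left side of (5.4) exceeds $1.5$, so dominance holds. Since $E_1(0.5)>0>E_1(0.52)$, we have $0.5<s_1<0.52$. It follows that
$$1/4<\tau_1<0.26,\qquad \tau_1/s_1<1/2,\qquad \kappa_2<2,\qquad 1/3<m_2<0.35 .$$
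On $I_1$ we have $1-t/t_0\ge0.64(1-y/2)$. Also
$$f_{\tau_1}(y)\le1.04\,y(1-y)(1-3y/4)\le0.26\,(1-y/2)^{3/2}.$$
Thus $Y_1\le0.26/0.64^{3/2}<0.51$, and $Z_2<0.51$.

- *Stage 2.* Dominance follows from (5.4). From $0.66<\eta_2<3/4$ and the bounds on $m_2$, we get $E_2(0.42)>0>E_2(0.5)$. Hence $m_3<0.175$ and
$$Y_2\le\frac{0.58}{0.42}\cdot\frac{0.65^{-3/2}}{\sqrt{27}}<0.51 .$$
So $Z_3<0.51$.

- *Stages $k\ge3$.* Suppose $Z_k\le0.52$, so that dominance holds. From $\eta_k>0.66$ and $m_k<0.175$ we get $E_k(0.5)<0$, so $\sigma_k<1/2$. By (5.2) for $i=k$,
$$Y_k\le\frac{0.667}{0.333}\cdot\frac{0.825^{-3/2}}{\sqrt{27}}<0.52 ,$$
and $\tau_k<s_k$. Hence $Z_{k+1}\le0.52$.

The descent therefore continues up to the first stage $k_*$ with $t_{k_*}<M$.

**Step 3: length of the descent.** Put $\delta_k=m_k+t_k^{-1/4}$. By (5.2), both terms have bounded geometric sums, so $\sum_{k<k_*}\delta_k\le C$. We have $s_k=1/q_k+O(\delta_k)$, and thus $\mathcal K(q_{k+1})=\mathcal H(q_k)+O(\delta_k)$. Step 1 now gives
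$$|q_{k+1}-q|\le\tfrac1{28}|q_k-q|+C\delta_k .$$
Summing, we find $\sum_{k<k_*}|\log(qs_k)|\le C$. Hence $t_k\asymp Nq^{-k}$ for $k\le k_*$. Since $0.333M\le t_{k_*}<M$, we conclude that $k_*=\log N/\log q+O(1)$.

**Step 4: the remaining iterations.** We show by induction that all later positions are at most a constant $M_2$, to be chosen below. We keep the names $t_i,s_i,\tau_i$ for the quantities of the descent.

Since $j_*$ is bounded, Lemma 3.1 shows that $\Delta\mu$ varies by at most $CF/j$ on the index range $[j,2j]$. Its mean there is also $O(F/j)$. So, at every iteration,
$$|\Delta\mu_j|\le CF/(j+1).$$
A newly selected index $j\le N/2$ has $|\mu_j|\ge cF$, whereas $\mu$ vanishes at all indices selected before it. Together with (5.2) and the induction hypothesis, this shows that distinct positive selected positions have ratio at least $1+\delta$. The constant $\delta>0$ does not depend on $M_2$, provided $N$ is large.

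Take $M_1>M$, and let $t_m$ be the smallest descent position that is at least $M_1$. Let $\phi$ be the null spline whose nodes are $t_0$ and all currently selected positions from $t_m$ on. Consider a descent gap $[t_{i+1},t_i]$ with $i<m$.

- If it contains a new node, the slope of $\phi$ is reduced across it by a factor of at least $4$.
- If it does not, its slope ratio is at most $\tau_i$, since inserting nodes cannot decrease $\kappa$.

In both cases, (5.2) gives
$$t_i|\phi'(t_i)|\le0.99\,t_{i+1}|\phi'(t_{i+1})| .$$
The slopes at new nodes inside the gap are smaller in modulus than $\phi'(t_{i+1})$. Hence Lemma 4.1(b) applies, with constants independent of $M_1$ and $M_2$.

Fix $M_1$ so that the error in that lemma is at most $F/4$. On the leftmost gap the lemma gives $|d|\,t_m|\phi'(t_m)|\le CF$. Therefore
$$w|\mu|\le\bigl(C\cdot0.99^{\,m-i}+1/4\bigr)F\quad\text{on }[t_{i+1},t_i),$$
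where for $i=0$ we use the double zero of $\phi$ at $t_0$. The right side is less than $F$ once $m-i$ exceeds a constant integer $l_0$. So the next position is at most $t_{m-l_0}\le4^{l_0+1}M_1\triangleq M_2$.

This closes the induction. At most $M_2+j_0=O(1)$ iterations follow the descent, which proves the formula for $\mathrm{omp}_N(x)$.

**Step 5: the selected entries are nonzero.** Let $A$ be invertible. The vector $Tu^*$ consists of the first $N$ coefficients of $\pi/a$, where $\pi(z)=K\operatorname{adj}(I-zA)x$. Both $\pi$ and $b$ have degree less than $n$, the latter because $B^\top P(A+BK)=0$.

Regard $b$, with $b(0)=1$, and $\pi$ as free polynomials of such degrees. For given $N$, $S$ and $j\in S$, the least-squares coefficient $u_j$ is rational in $b$ and linear in $\pi$. It is not identically zero. Indeed, for $b=a/(1-z)$ and $\pi=a/(1-z)^2$, the problem is to fit $1,2,3,\dots$ by a step function with jumps in $S$, and all jumps of the best fit are positive.

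Hence, for $b$ outside a null set, these countably many linear forms in $\pi$ are all nonzero and $b$ is coprime to $a$. Coprimality makes $x\mapsto\pi$ bijective, since an unobservable eigenvalue of $(K,A)$ would give a common zero of $a$ and $b$. For such $b$, almost every $x$ makes all the coefficients nonzero.

Finally, apply (1.2) with input $1$ and state $z(I-zA)^{-1}B$, where $|z|=1$ and $z\ne1$. This gives
$$\gamma|b(z)|^2=\|\operatorname{adj}(I-zA)B\|_Q^2 .$$
By reachability, the right side maps symmetric matrices $Q$ linearly onto the $n$-dimensional space of cosine polynomials of degree less than $n$. The smooth map $(\gamma,b)\mapsto\gamma|b|^2$ between $n$-dimensional spaces sends null sets to null sets. So the exceptional $Q$ form a null set. ∎

## 6. Example

The aircraft model simulated in [2] has continuous-time poles $0$, $0$ and $-1.56\pm2.29i$. With the sampling period $0.5$ used there, it has a double pole at $1$ and two poles of modulus about $0.46$. Theorem 2.2 therefore applies for every $Q$, every tolerance, and almost every state.

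After one index near the start of the packet, OMP selects indices whose ratios to $N$ tend to
$$2/3,\quad 0.339,\quad 0.149,\quad 0.061,\quad\dots$$
These rounded values come from (4.5) and $E_k(s_k)=0$, not from a simulation. They are the same for the aircraft, for a bare double integrator, and for every other plant in Theorem 2.2. Over long horizons, each tenfold increase of $N$ adds on average $\log10/\log q\approx2.46$ selected entries, while the sparsest feasible packet stays bounded.

The descent holds by a small margin. On a geometric mesh, the null spline decays towards the long gaps only if the mesh ratio is below $(3+\sqrt5)/2=2.618\ldots$, the threshold known from cubic spline interpolation [13]. The ratio $2.554\ldots$ produced by OMP lies just below it, and this decay keeps OMP from returning to the long gaps it has left behind.
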